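\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\JT}{\mathit{JT}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\svf}{\mathit{svf}}
\newcommand{\tree}{\mathit{tree}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\Bound}{\mathtt{Bound}}
\newcommand{\Complete}{\mathtt{Complete}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\TopK}{\textnormal{\textsc{Top-}$K$}}
\newcommand{\FAIL}{\textnormal{\texttt{FAIL}}}

\begin{document}

\title{Tree Projections and Constraint Optimization:\\ A Short Proof of Fixed-Parameter Tractability}
\author{Claude}
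\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tree projection arranges parts of already solved subproblems of a constraint satisfaction problem, called views, into an acyclic instance. Finding one is NP-hard. Gottlob, Greco, and Scarcello proved that one can optimize without finding it. Suppose that the objective combines $\kappa$ weight functions, with totally ordered values, by a commutative, associative, and monotone operator evaluated at unit cost. Their algorithm is fixed-parameter tractable in $\kappa$. It either solves the optimization problem or correctly reports that no tree projection covers the scopes of the weight functions.

We give a short, self-contained proof of this theorem. For each subexpression of the objective we store one weight per view tuple, and we close this table under the max-min rule of fuzzy arc consistency. The result always bounds the optimum from above. If a suitable tree projection exists, then one pass down that tree yields a solution attaining the bound. The running time is $3^\kappa$ times a polynomial. The same argument proves their results on listing the best $K$ solutions, and on objectives with several operators whose parse tree embeds in a tree projection.
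\end{abstract}

\noindent\textbf{Keywords:} Constraint Optimization, Tree Projections, Local Consistency, Fixed-Parameter Tractability.

\section{Introduction}

\subsection{Constraints and Objectives}

An instance of the constraint satisfaction problem (CSP) asks for an assignment of values to variables that satisfies a list of constraints. When solutions carry weights, one wants a solution of largest weight (the problem \Max), or the $K$ best solutions in order (the problem \TopK). Both problems are NP-hard. We consider instances that are tractable because of the way in which the scopes of their constraints overlap.

\subsection{Tree Projections and Promise-Free Algorithms}

Acyclic instances can be solved by local consistency~\cite{BFMY83}. Tree projections~\cite{GS84} extend this to cyclic instances that come with solved subproblems, the \emph{views}. A tree projection is an acyclic hypergraph that covers the constraints and is covered by the views. Bounded treewidth and bounded generalized hypertree width correspond to particular choices of views.

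Since it is NP-hard to tell whether a tree projection exists~\cite{GMS09}, one looks for \emph{promise-free} algorithms. Such an algorithm receives no decomposition and never gives a wrong answer. It may give up, but only when the required decomposition does not exist. For satisfiability, such algorithms are obtained from pairwise consistency~\cite{SS93,CD05,GS17}. For optimization, they are due to Gottlob, Greco, and Scarcello~\cite{GGS}, and we know of no proof other than theirs.

Their algorithm enlarges the views with variables that hold weights. At each operator of the objective it builds an enlarged view for every triple of candidate separators, and it passes weights upward by a six-step procedure. The analysis applies a theorem of Greco and Scarcello~\cite{GS17} to the enlarged hypergraphs, and then moves through three different promises.

\subsection{Contributions}

We reprove the main result of~\cite{GGS} under its own assumptions: the views are legal, weights are totally ordered, operators are monotone, and operations on weights have unit cost.

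\begin{itemize}
\item[$\rhd$] For an objective that combines $\kappa$ weight functions by one commutative and associative operator, we either solve \Max\ or establish that no tree projection covers the scopes of these functions. This gives \cite[Theorem~4.12]{GGS}.\footnote{Statement numbers refer to the arXiv version of~\cite{GGS}.} The running time is $3^\kappa$ times a polynomial, whereas the original algorithm tries all parse trees of the objective.

\item[$\rhd$] For a parenthesized objective, possibly with several operators, we either solve \Max\ or establish that its parse tree embeds in no tree projection, in polynomial time. This is \cite[Theorem~4.8]{GGS}.

\item[$\rhd$] Both statements hold for \TopK, with the same bounds on the delay. This gives \cite[Theorems~4.9 and~4.13]{GGS}.
\end{itemize}

From~\cite{GGS} we keep the plan of computing overestimates along the objective and certifying a solution that meets them. Two changes shorten the proof. First, weights stay outside the relations, in one table per subexpression, and are propagated by a single classical rule~\cite{RHZ76}. There are no enlarged views and no candidate separators. Second, we never prove that the entries at separators are conditional optima. We construct one solution from the top down, and a chain of inequalities shows that it is optimal. No result on local consistency is assumed.

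An uncertified variant for homomorphically equivalent subformulas \cite[Theorem~4.7]{GGS} is discussed in Remark~\ref{rem:hom}. We obtain it under an extra hypothesis, which cannot be dropped unless $\mathrm{P}=\mathrm{NP}$. The parallel algorithms of~\cite{GGS}, which take a tree projection as input, are not considered.

\paragraph{Organization} Sections~\ref{sec:prelim} and~\ref{sec:val} fix the setting. Section~\ref{sec:main} gives the algorithm and its analysis. Section~\ref{sec:related} traces the ingredients to earlier work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Constraint Formulas} A CSP instance $(\Phi,\DB)$ consists of a conjunction $\Phi$ of atoms and a database $\DB$ listing their relations over a finite nonempty domain $\U$. A \emph{solution} is an assignment $\theta:\vars(\Phi)\to\U$ that satisfies every atom. We write $\theta[W]$ for the restriction of $\theta$ to $W$. Two partial assignments \emph{agree} if they coincide on their common variables.

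\paragraph{Views} The input includes a set $\V$ of views. A view $w$ has a set $\vars(w)\subseteq\vars(\Phi)$ and an explicit list of assignments to $\vars(w)$, its \emph{tuples}. Tuples of different views count as different objects, and $\theta[w]$ abbreviates $\theta[\vars(w)]$. As in~\cite{GGS}, the views are always assumed to be \emph{legal}:
\begin{itemize}
\item[(V1)] each atom $q$ has a \emph{base view} $w_q$ on the same variables, all of whose tuples satisfy $q$;
\item[(V2)] $\theta[w]$ is a tuple of $w$, for every solution $\theta$ and every view $w$.
\end{itemize}
To \emph{enforce pairwise consistency} is to delete, as long as possible, a tuple that agrees with no remaining tuple of some view. This takes polynomial time.

\paragraph{Tree Projections} A \emph{decomposition tree} is a tree $\JT$ with labels $\chi(v)\subseteq\vars(\Phi)$ on its vertices such that:
\begin{itemize}
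\item[(D1)] the variables of each atom are contained in some label;
\item[(D2)] each label is contained in $\vars(w)$ for some view $w$;
\item[(D3)] the vertices whose labels contain any given variable form a subtree.
\end{itemize}
Labels may repeat. A \emph{tree projection} is the hypergraph formed by the labels of a decomposition tree. It \emph{covers} a set of variables if some label contains that set.

\section{Valuation Functions and Embeddings}\label{sec:val}

The definitions in this section are those of~\cite{GGS}.

\subsection{The Optimization Problems}

Weights belong to a totally ordered set $\mathbb{D}$. A \emph{weight function} $f$ maps assignments to its scope $\vars(f)\subseteq\vars(\Phi)$ to weights, and is applied to larger assignments by restriction. An \emph{operator} is a commutative and associative operation $\oplus$ on $\mathbb{D}$ that distributes over $\max$. The last condition amounts to \emph{monotonicity}: $a\le a'$ and $b\le b'$ imply $a\oplus b\le a'\oplus b'$. Weight functions are evaluated in polynomial time. Comparing or combining two weights costs one step.

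A \emph{structured} valuation function is a weight function, or an expression $(L\oplus R)$ with $L$ and $R$ structured. Different operators may occur in it. A \emph{plain} valuation function is an expression $\F=f_1\oplus\dots\oplus f_\kappa$ with a single operator. In this case $\svf(\F)$ is the set of structured functions obtained by ordering and parenthesizing its terms.

Let $\bot$ and $\top$ be new symbols, below and above all weights. For a valuation function $\F$ of either kind and a partial assignment $\alpha$, put
\[
\opt(\alpha)=\max\{\F(\theta)\mid \theta\supseteq\alpha \text{ is a solution}\},\qquad \max\emptyset=\bot .
\]
Given a set $O\subseteq\vars(\Phi)$ of output variables, an \emph{answer} is the restriction of a solution to $O$. Answers are ranked by $\opt$.
\begin{description}
\item[\Max:] Return a best answer, or \texttt{NO SOLUTION} if there is none.
\item[\TopK:] Given $K$ in binary, list $K$ distinct answers (all of them, if there are fewer), each being best among those not listed before it.
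\end{description}

\subsection{Embeddings and Their Properties}

For a structured $\F$, let $\tree(\F)$ be its parse tree with an extra root $o$ whose only child is $\F$. The other nodes are the subexpressions of $\F$, with different occurrences kept distinct.

\begin{defn}\label{def:emb}
An \emph{embedding} of a structured $\F$ is an injective map $\xi$ from the nodes of $\tree(\F)$ to the vertices of a decomposition tree $\JT$ such that:
\begin{itemize}
\item[(E1)] $\vars(f)\subseteq\chi(\xi(f))$ for each weight function $f$ in $\F$;
\item[(E2)] for each node $p$, the images of the neighbors of $p$ lie in pairwise different components of $\JT-\xi(p)$.
\end{itemize}
A structured $\F$ is \emph{embeddable} if it has an embedding.\footnote{This is ``$\F$ can be embedded in $(\Phi,\V)$'' in \cite[Definitions~3.4 and~4.1]{GGS}. There each constraint scope must itself be a label, which can be arranged by attaching leaves.} A plain $\F$ is \emph{embeddable} if some member of $\svf(\F)$ is. \hfill$\Box$
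\end{defn}

Given an embedding, root $\JT$ at $\xi(o)$. The \emph{route} of a subexpression $E$ is the path in $\JT$ from the image of the parent of $E$ to $\xi(E)$.

\begin{lemma}\label{lem:routes}
Every route runs downward, and no edge lies on two routes.
\end{lemma}
\begin{proof}
The route of $\F$ starts at the root. Suppose that the route of $E=(L\oplus R)$ runs downward. Then the image of the parent of $E$ is a proper ancestor of $\xi(E)$. By (E2), the routes of $L$ and $R$ must leave $\xi(E)$ through two different children. The first claim follows by induction.

Now take two subexpressions. If one contains the other, then the route of the smaller lies in the subtree rooted at the end of the route of the larger. Otherwise, their routes lie in different branches at the image of their lowest common ancestor. In neither case do they share an edge.
\end{proof}

The next observation is from \cite[Theorem~4.10]{GGS}. It serves only to express failure in terms of tree projections.

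\begin{lemma}\label{lem:plain}
A plain $\F=f_1\oplus\dots\oplus f_\kappa$ is embeddable if some tree projection covers every $\vars(f_i)$.
\end{lemma}
\begin{proof}
Root a corresponding decomposition tree anywhere. For each $i$, choose a vertex whose label contains $\vars(f_i)$ and attach to it a new leaf $v_i$ with the same label. Replace vertices with more than two children by paths of copies, so that the tree becomes binary, and put a copy of the root on top. Take the union of the paths from the new root to $v_1,\dots,v_\kappa$, and suppress its non-root vertices with one child. The result is $\tree(\F')$ for some $\F'\in\svf(\F)$, with $f_i$ at $v_i$, and the inclusion map is an embedding.
\end{proof}

\section{Tractability by Max-Min Propagation}\label{sec:main}

If the scope of some weight function is contained in no view, then $\F$ is not embeddable, and our algorithms output \FAIL\ at once. We assume from now on that this is not the case.

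\subsection{Algorithm \texttt{Bound}}

To treat both kinds of valuation function together, we speak of \emph{parts} and \emph{splits}. The parts of a structured $\F$ are its subexpressions, and a part $(L\oplus R)$ has the single split $L\oplus R$. The parts of a plain $\F$ are the functions $\F_I=\bigoplus_{i\in I}f_i$ for nonempty $I\subseteq\{1,\dots,\kappa\}$, and $\F_I$ has a split $\F_J\oplus\F_{I\setminus J}$ for each nonempty $J\subsetneq I$. In the plain case there are fewer than $3^\kappa$ splits in total.

The algorithm in Figure~\ref{fig:bound} computes a table $g_E$ for each part $E$. The entry $g_E(t)$ is meant as an upper bound on the value of $E$ in any solution that extends both $\alpha$ and $t$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input}: a partial assignment $\alpha$.\qquad \textbf{Output}: a weight, or $\bot$.
\begin{enumerate}
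\item Delete the tuples that disagree with $\alpha$, and enforce pairwise consistency. If some view is empty, return $\bot$. From here on, only the remaining tuples are considered.
\item For each part $E$, smaller parts first:
\begin{enumerate}
\item \emph{Initialize.} If $E$ is a weight function $f$, set $g_E(t):=f(t)$ for the tuples $t$ that assign all of $\vars(f)$, and $g_E(t):=\top$ for the others. Otherwise set, for every tuple $t$,
\[ g_E(t):=\min\{g_L(t)\oplus g_R(t)\mid L\oplus R\text{ is a split of }E\}. \]
\item \emph{Tighten.} While there are a tuple $t$ and a view $w$ with
\[ g_E(t)>\max\{g_E(t')\mid t'\text{ is a tuple of $w$ agreeing with }t\}, \]
lower $g_E(t)$ to this maximum.
\end{enumerate}
\item Return the largest entry of $g_\F$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm $\Bound(\alpha)$.}\label{fig:bound}
\end{figure}

By pairwise consistency, the maximum in step 2(b) is over a nonempty set. Tightening only copies values already in the table, so with $N$ tuples each entry is lowered fewer than $N$ times. Hence $\Bound$ runs in time $n^{O(1)}$ for structured $\F$ and $3^\kappa n^{O(1)}$ for plain $\F$, where $n$ is the input size. When tightening stops, the following holds:
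\begin{itemize}
\item[$(*)$] For every tuple $t$ and every view $w$, some tuple $t'$ of $w$ agrees with $t$ and has $g_E(t')\ge g_E(t)$.
\end{itemize}
In particular, $g_E$ has the same maximum on every view. Since some view contains $\vars(f)$, no $\top$ survives in $g_f$, and operators are applied to weights only.

\begin{example}
Let $\Phi=r(A,B)\wedge s(B,C)$, with base views only, and let $\F=A+C$. For the tuples shown, $\Bound(\emptyset)$ computes these tables:
\[
\begin{array}{c|ccc|ccc}
 & r(0,0)&r(1,0)&r(3,1)&s(0,4)&s(1,0)&s(1,1)\\ \hline
g_A&0&1&3&1&3&3\\
g_C&4&4&1&4&0&1\\
g_\F&4&5&4&5&3&4
\end{array}
\]
It returns $5$, the weight of the solution $(A,B,C)=(1,0,4)$. \hfill$\lhd$
\end{example}

\subsection{Analysis}

The first lemma makes no structural assumption.

\begin{lemma}\label{lem:sound}
$\Bound(\alpha)\ge\opt(\alpha)$ for every partial assignment $\alpha$.
\end{lemma}
\begin{proof}
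Let $\theta\supseteq\alpha$ be a solution. The tuples $\theta[w]$, which exist by (V2), agree with $\alpha$ and with each other, so step 1 deletes none of them. We claim that $g_E(\theta[w])\ge E(\theta)$ for every part $E$ and every view $w$. This holds when $g_E$ is initialized: directly for a weight function, and by induction and monotonicity otherwise. Tightening preserves it, because an entry $g_E(\theta[w'])$ that is lowered against a view $w$ remains at least $g_E(\theta[w])$. Taking $E=\F$ gives $\Bound(\alpha)\ge\F(\theta)$.
\end{proof}

The second lemma is the only place where the decomposition is used.

\begin{lemma}\label{lem:exact}
If $\F$ is embeddable, then $\Bound(\alpha)=\opt(\alpha)$ for every partial assignment $\alpha$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sound}, it suffices to assume $\Bound(\alpha)\ne\bot$ and to find a solution $\theta\supseteq\alpha$ with $\F(\theta)\ge\Bound(\alpha)$. Fix an embedding $\xi$ of $\F$ or, in the plain case, of a member of $\svf(\F)$. Either way, each subexpression is a part of $\F$, and a subexpression $(L\oplus R)$ has $L\oplus R$ among its splits.

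For each vertex $v$ of $\JT$, fix a view $w_v$ with $\chi(v)\subseteq\vars(w_v)$. We choose a tuple $t_v$ of $w_v$ from the top down. At the root, take one on which $g_\F$ equals $\Bound(\alpha)$. For a child $v$ of $u$, take $t_v$ agreeing with $t_u$, as pairwise consistency allows. If the edge $uv$ lies on the route of $E$, use $(*)$ to ensure also that
\[ g_E(t_v)\ge g_E(t_u). \]
By Lemma~\ref{lem:routes}, each edge imposes at most one such demand, and $g_E$ never decreases along the route of $E$.

By (D1) and (D3), the restrictions $t_v[\chi(v)]$ combine into a total assignment $\theta$. It extends $\alpha$, because every $t_v$ agrees with $\alpha$. For an atom $q$, take $v$ with $\vars(q)\subseteq\chi(v)$. Some tuple of $w_q$ agrees with $t_v$, and this tuple is $\theta[w_q]$. So $\theta$ is a solution, by (V1).

Put $a_E=g_E(t_{\xi(E)})$ for each subexpression $E$, and recall that tightening only lowers entries. For a weight function $f$, condition (E1) gives
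\[ a_f\le f(t_{\xi(f)})=f(\theta). \]
For $E=(L\oplus R)$, the routes of $L$ and $R$ start at $\xi(E)$, so
\[ a_E\le g_L(t_{\xi(E)})\oplus g_R(t_{\xi(E)})\le a_L\oplus a_R . \]
By induction and monotonicity, $a_E\le E(\theta)$ for all $E$. The route of the whole expression starts at the root, and therefore $\Bound(\alpha)\le a_\F\le\F(\theta)$.
\end{proof}

\subsection{Certified Solutions}

It remains to turn the bound into a solution. For $\alpha$ with $\Bound(\alpha)\ne\bot$, define the following procedure.

\begin{quote}
$\Complete(\alpha)$: Start with $\theta:=\alpha$. For each unassigned variable $X$ in turn, add to $\theta$ a pair $X/u$, with $u\in\U$, that maximizes $\Bound(\theta\cup\{X/u\})$. At the end, return $\theta$ if it is a solution and $\F(\theta)\ge\Bound(\alpha)$. Otherwise output \FAIL\ and halt.
\end{quote}

\begin{theorem}\label{thm:max}
Given a CSP instance with legal views, a valuation function $\F$, and output variables $O$, one can either solve \Max\ or correctly report that $\F$ is not embeddable. With unit-cost operations on weights, this takes time
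\begin{itemize}
\item[(a)] $n^{O(1)}$, if $\F$ is structured;
\item[(b)] $3^\kappa n^{O(1)}$, if $\F$ is plain with $\kappa$ terms.
\end{itemize}
In case (b), the report implies that no tree projection covers the scopes of all the weight functions. If each of these scopes lies within a constraint scope, it implies that there is no tree projection at all.
\end{theorem}
\begin{proof}
If $\Bound(\emptyset)=\bot$, output \texttt{NO SOLUTION}, which is correct by Lemma~\ref{lem:sound}. Otherwise run $\Complete(\emptyset)$, which makes polynomially many calls to $\Bound$. If it returns $\theta$, then $\F(\theta)\ge\Bound(\emptyset)\ge\opt(\emptyset)$, so $\theta[O]$ is a best answer.

If $\F$ is embeddable, then no call $\Complete(\alpha)$ fails. Indeed, $\Bound=\opt$ by Lemma~\ref{lem:exact}, so each added pair leaves $\opt(\theta)$ unchanged. The final $\theta$ is total and has $\opt(\theta)=\Bound(\alpha)\ne\bot$, which means that it is a solution of weight $\Bound(\alpha)$.

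The last two assertions follow from Lemma~\ref{lem:plain} and (D1).
\end{proof}

As in~\cite{GGS}, enumeration follows by Lawler's method~\cite{L72}.

\begin{theorem}\label{thm:topk}
Under the assumptions of Theorem~\ref{thm:max}, there is an algorithm for \TopK\ with delay $n^{O(1)}$ for structured $\F$ and $3^\kappa n^{O(1)}$ for plain $\F$. It may halt with \FAIL, but only if $\F$ is not embeddable, and the answers printed until then form a prefix of a correct list.
\end{theorem}
\begin{proof}
Let $O=\{X_1,\dots,X_m\}$, and call an assignment to $X_1,\dots,X_i$ a \emph{stem} of length $i$. We keep a heap of stems keyed by $\Bound$, discarding any stem whose key is $\bot$. First insert the empty stem. While the heap is nonempty and fewer than $K$ answers have been printed, remove a stem $\alpha$ of largest key, say of length $i$. Compute $\theta=\Complete(\alpha)$, print $\theta[O]$, and insert the stems
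\[ \theta[\{X_1,\dots,X_{j-1}\}]\cup\{X_j/u\}\qquad (i<j\le m,\ u\ne\theta(X_j)). \]
These stems partition the assignments to $O$ that extend $\alpha$ and differ from $\theta[O]$. A discarded stem extends to no answer, by Lemma~\ref{lem:sound}. So, between rounds, the stems in the heap have pairwise disjoint sets of extensions to $O$, and the answers among these extensions are exactly the unprinted ones.

Hence $\theta[O]$ is new. Moreover, $\F(\theta)$ is at least the largest key, which by Lemma~\ref{lem:sound} is at least $\opt(\beta)$ for every unprinted answer $\beta$. The heap holds at most $|\U|^m$ stems, so each heap operation takes polynomial time, and each round makes polynomially many calls to $\Bound$. Finally, $\Complete$ does not fail when $\F$ is embeddable, as shown above.
\end{proof}

\begin{remark}\label{rem:hom}
Theorem~4.7 of~\cite{GGS} gives up certification and weakens the promise on a structured $\F$. An embedding is required only for a subformula $\Phi'$ to which $\Phi$ maps by a homomorphism $h$ fixing $O$ pointwise.

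Our argument covers this case \emph{provided that $h$ also fixes the variables of $\F$}. Let $\alpha$ assign variables of $O$ only. The proof of Lemma~\ref{lem:exact}, applied to a decomposition tree for $\Phi'$, gives an assignment $\theta$ that satisfies $\Phi'$. Then $\theta\circ h$ is a solution of $\Phi$ that extends $\alpha$ and has the same weight. So $\Bound(\alpha)=\opt(\alpha)$, and the greedy choices of $\Complete$, made over $O$ alone, solve \Max.

The proviso is not stated in~\cite{GGS}, but it cannot be omitted unless $\mathrm{P}=\mathrm{NP}$. Take a connected graph $G$ whose vertices are variables, one of them $X$, and let
\[ \Phi=e(Z,Z)\wedge s(Z,Z)\wedge s(Z,X)\wedge\bigwedge_{YY'\in E(G)}e(Y,Y'), \]
with base views only. The relation $e$ consists of $(a,a)$, $(b,b)$, and all pairs of distinct elements of $\{1,2,3\}$. The relation $s$ consists of $(a,a)$, $(b,b)$, and $(a,1)$. Let $O=\{Z\}$ and $\F=f(X)$, where $f(a)<f(b)<f(1)$. The first three atoms form an acyclic subformula for which $\F$ embeds, with $O$ as the root label, and sending every variable to $Z$ maps $\Phi$ into it. Yet the best answer is $Z/a$ exactly when $G$ is 3-colorable. Theorems~\ref{thm:max} and~\ref{thm:topk} do not involve this variant.
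\end{remark}

\section{Further Related Work}\label{sec:related}

\paragraph{Soft Constraint Propagation} Step 2(b) is the fuzzy relaxation rule of Rosenfeld, Hummel, and Zucker~\cite{RHZ76}, with views as objects and tuples as labels. Propagation of this kind preserves a soft CSP when its operator is idempotent~\cite{BMR97}. For other operators, soft arc consistency avoids double counting by subtracting the weights that it moves, which requires a partial inverse~\cite{CS04}. We need neither property, because propagation within a table uses comparisons only, and $\oplus$ combines only the tables of disjoint parts. The alternation of merging subsets and propagating, with its factor $3^\kappa$, follows the pattern of the Dreyfus--Wagner algorithm for Steiner trees~\cite{DW71}.

\paragraph{Unknown Decompositions} Choosing agreeing tuples down a join tree is the classical reason why pairwise consistency suffices for acyclic instances~\cite{BFMY83}. That the algorithm need not know the tree is the theme of~\cite{SS93,CD05,GS17}. Lemma~\ref{lem:exact} adds one inequality to each choice. Chen and Dalmau~\cite{CD05} removed the promise by fixing variables one at a time, and~\cite{GGS} added the final comparison with an upper bound.

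\paragraph{Linear Programming} For sums of rational costs of bounded arity, Carbonnel, Romero, and \v{Z}ivn\'y~\cite{CRZ} characterize the structures on which Sherali--Adams relaxations are exact. These relaxations also need no decomposition. They rely on the arithmetic of the costs, while the theorem treated here allows any monotone operator.

\section{Conclusion}\label{sec:concl}

The theorem of Gottlob, Greco, and Scarcello follows from two facts about max-min propagation on legal views. It never lowers a table below the value of a solution, and an embedding turns the tables back into a solution. We leave open whether, for an arbitrary monotone operator, a promise-free algorithm can avoid the exponential dependence on $\kappa$ in the plain case.

\begin{thebibliography}{99}

\bibitem{BFMY83} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{Journal of the ACM}, 30(3):479--513, 1983.

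\bibitem{BMR97} S.~Bistarelli, U.~Montanari, and F.~Rossi. Semiring-based constraint satisfaction and optimization. \emph{Journal of the ACM}, 44(2):201--236, 1997.

\bibitem{CRZ} C.~Carbonnel, M.~Romero, and S.~\v{Z}ivn\'y. The complexity of general-valued CSPs seen from the other side. In \emph{Proc.\ of FOCS'18}, 2018. arXiv:1710.03148.

\bibitem{CD05} H.~Chen and V.~Dalmau. Beyond hypertree width: Decomposition methods without decompositions. In \emph{Proc.\ of CP'05}, pages 167--181, 2005.

\bibitem{CS04} M.~Cooper and T.~Schiex. Arc consistency for soft constraints. \emph{Artificial Intelligence}, 154(1--2):199--227, 2004.

\bibitem{DW71} S.E.~Dreyfus and R.A.~Wagner. The Steiner problem in graphs. \emph{Networks}, 1(3):195--207, 1971.

\bibitem{GS84} N.~Goodman and O.~Shmueli. The tree projection theorem and relational query processing. \emph{Journal of Computer and System Sciences}, 28(1):60--79, 1984.

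\bibitem{GGS} G.~Gottlob, G.~Greco, and F.~Scarcello. Tree projections and constraint optimization problems: Fixed-parameter tractability and parallel algorithms. \emph{Journal of Computer and System Sciences}, 94:11--40, 2018. arXiv:1711.05216.

\bibitem{GMS09} G.~Gottlob, Z.~Mikl\'os, and T.~Schwentick. Generalized hypertree decompositions: NP-hardness and tractable variants. \emph{Journal of the ACM}, 56(6), 2009.

\bibitem{GS17} G.~Greco and F.~Scarcello. The power of local consistency in conjunctive queries and constraint satisfaction problems. \emph{SIAM Journal on Computing}, 46(3):1111--1145, 2017.

\bibitem{L72} E.L.~Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. \emph{Management Science}, 18(7):401--405, 1972.

\bibitem{RHZ76} A.~Rosenfeld, R.A.~Hummel, and S.W.~Zucker. Scene labeling by relaxation operations. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, SMC-6(6):420--433, 1976.

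\bibitem{SS93} Y.~Sagiv and O.~Shmueli. Solving queries by tree projections. \emph{ACM Transactions on Database Systems}, 18(3):487--511, 1993.

\end{thebibliography}

\end{document}
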